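\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{times}
\usepackage[a4paper,top=2.75cm,bottom=2.75cm,left=1.75cm,right=1.75cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,mathtools}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\plim}{plim}
\DeclareMathOperator{\vecc}{vec}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\colsp}{colsp}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ii}{\mathrm{i}}

\title{\LARGE\textbf{NIRVAR Asymptotics: A Short Proof from One Covariance Inequality}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

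\begin{abstract}
Large panels of time series are often fitted by a vector autoregression with many coefficients set to zero. The Network Informed Restricted Vector Autoregression (NIRVAR) of Martin, Sanna Passino, Cucuringu and Luati reads these restrictions off an estimated network. Its main theoretical result is that the restricted least-squares estimator is consistent and asymptotically normal about an explicit centre, even when some restrictions are wrong. The original proof takes its probabilistic content from a textbook lemma, whose usual proofs require a central limit theorem for martingales or for $m$-dependent sequences. We give a complete proof, about a page long and with no added hypothesis, that invokes no central limit theorem or law of large numbers. One covariance inequality, read off the Lyapunov equation, gives the convergence of the sample covariance matrix and reduces asymptotic normality to a scalar linear recursion. We also treat restrictions chosen from the sample used for estimation.
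\end{abstract}

\section{Introduction}

When the components of a panel of time series interact mostly within groups, it is natural to fit a vector autoregression (VAR) in which the coefficients linking different groups vanish. \citet{martin2024} propose such a method, called NIRVAR. It finds the groups by clustering a spectral embedding of the sample covariance matrix, and then estimates the remaining coefficients by generalised least squares (GLS). Their main theoretical result, Proposition 5.2 of that paper, is the consistency and asymptotic normality of the GLS estimator.

The proof given there rewrites the estimation error in terms of two statistics: the sample covariance matrix of the regressors, and the normalised sum of products of regressors and noise, which we call the score. The limits of both are quoted from \citet[Lemma 3.1]{lutkepohl2005}. What remains is matrix algebra and Slutsky's theorem, so the whole difficulty lies in the quoted lemma.

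This paper proves the result directly, that lemma included. Let $\Xi$ be the coefficient matrix of the VAR, $\Gamma$ its covariance matrix and $\F_t$ its past up to time $t$. The matrix $V_t=\bm X_t\bm X_t'-\Gamma$ satisfies
\[
\E(V_t\mid\F_{t-1})=\Xi V_{t-1}\Xi',
\]
so its covariance with any earlier random variable decays geometrically in the lag. We use this twice. Applied to the entries of earlier matrices $V_s$, it shows that the sample covariance matrix converges. Applied to the increments of the complex exponential $Z_t$ of a partial sum of the score, it shows that the random conditional variance of the next summand can be replaced by its mean $v$. For a sample of length $T$, Taylor's formula then gives
\[
\E (Z_t)=\Big(1-\frac{v}{2T}\Big)\E (Z_{t-1})+O(T^{-3/2}),
\]
as it would for independent summands, and $\E (Z_T)\to e^{-v/2}$ follows.

Section~\ref{sec:background} lists the facts that we take as known. Sections~\ref{sec:model} and~\ref{sec:est} describe the model and the estimator. Section~\ref{sec:asy} states the results and Section~\ref{sec:disc} discusses their scope. All proofs are in the supplementary material at the end of this document; Sections~\ref{pf:moments} and~\ref{pf:main} make up the entire proof of the main result.

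\subsection{Related literature}

Asymptotic normality of least squares in a stable autoregression goes back to \citet{mann1943}, and there are two standard proofs. The first truncates the moving average representation at lag $m$, applies a central limit theorem for $m$-dependent variables \citep{hoeffding1948}, and justifies the interchange of the limits in $m$ and $T$; see \citet[Section 5.5]{anderson1971} and \citet[Section 8.10]{brockwell1991}. The classical proof of the $m$-dependent theorem uses a further decomposition into large and small blocks, followed by the theorem for independent variables.

The second proof, the shortest earlier one that we know, treats the score as a martingale \citep{anderson1992,hamilton1994}. It establishes a law of large numbers for the sample covariance matrix, checks a Lindeberg-type condition, and appeals to the martingale central limit theorem \citep{brown1971,mcleish1974}. The usual proofs of that theorem must control a random exponential or product built from the quadratic variation, and they stop or truncate the martingale to do so. For identically distributed noise one can instead quote the ergodic theorem and \citet{billingsley1961}, but NIRVAR allows the law of the noise to vary with time. Our proof retains only the first step of the martingale route. The inequality behind that step, together with a telescoping sum and Taylor's formula, replaces the other two.

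The devices we use are known. Expanding one summand at a time is the method of \citet{lindeberg1922}, and our covariance inequality is a mixingale bound in the sense of \citet{mcleish1975}. Telescoping to decorrelate a conditional variance from a function of the preceding partial sum belongs to the dependent versions of Lindeberg's method \citep{rio1995,dedecker2008}. The closest work is \citet{dedecker2021}, who obtain rates for general non-stationary martingales through Gaussian comparison variables and smoothing; the quantity in their equation (2.1) plays the role of our sum \eqref{eq:telescope}. Our contribution is to observe that, for a VAR and an exponential test function, this method collapses to a scalar recursion whose error is controlled by the same inequality as the sample covariance matrix. We use no result from these papers.

Recovery of the groups is a separate question, studied for related Gaussian models by \citet{martin2026}.

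\section{Background and notation}\label{sec:background}

Besides elementary linear algebra and the basic properties of expectation, we use the following facts. If a square matrix $M$ has spectral radius $\rho(M)<r$, then $\|M^k\|_F\le cr^k$ for some constant $c$ and all $k\ge0$. For real $x$,
\begin{equation}\label{eq:taylor}
|e^{\ii x}-1|\le|x|,\qquad |e^{\ii x}-1-\ii x+x^2/2|\le|x|^3/6 .
\end{equation}
By L\'evy's continuity theorem, $\bm\xi_T\xrightarrow{d}\bm\xi$ if the characteristic functions of $\bm\xi_T$ converge pointwise to that of $\bm\xi$. By Slutsky's theorem, if in addition $M_T$ converges in probability to a constant matrix $M$, then $M_T\bm\xi_T\xrightarrow{d}M\bm\xi$.

\subsection{Notation}

A prime denotes transposition, $\vecc$ stacks the columns of a matrix, and $\colsp$ is the column space. The Kronecker and entrywise products are $\otimes$ and $\odot$; recall that $\vecc(LMK)=(K'\otimes L)\vecc(M)$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. We write $M\succ0$ and $M\succeq0$ for positive definiteness and semi-definiteness, and $\plim$ for a limit in probability. All limits are taken as $T\to\infty$ with the dimensions fixed.

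\section{Model}\label{sec:model}

There are $N$ panel components and $Q$ features. The vectors $\bm X_t^{(1)},\dots,\bm X_t^{(Q)}\in\mathbb R^N$ are stacked into $\bm X_t\in\mathbb R^{NQ}$, and the noise vectors $\bm\epsilon_t^{(1)},\dots,\bm\epsilon_t^{(Q)}$ into $\bm\epsilon_t$. One feature $q$ is singled out as the response. As in \citet{martin2024}, the model is specified given the network, so the adjacency matrix $A$ below is not random. We call a non-zero matrix in $\{0,1\}^{N\times NQ}$ a \emph{pattern}.

\begin{definition}[Stable NIRVAR model]\label{def:model}
Let $\bm\epsilon_t$, $t\in\mathbb Z$, be independent random vectors with mean zero, a common covariance matrix $\Sigma_\epsilon\succ0$, and $\sup_t\E\|\bm\epsilon_t\|^4<\infty$. Let $\rho(\Xi)<1$, and let $\bm X_t=\sum_{k\ge0}\Xi^k\bm\epsilon_{t-k}$ be the second-order stationary solution of
\begin{equation}\label{eq:var}
\bm X_t=\Xi\bm X_{t-1}+\bm\epsilon_t .
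\end{equation}
The $q$-th block row of $\Xi$ is $\Phi=A\odot\tilde\Phi$, where $A$ is a pattern and $\tilde\Phi$ is a matrix of weights. We write $\Sigma$ for the covariance matrix of $\bm\epsilon_t^{(q)}$, and $\Gamma=\E(\bm X_t\bm X_t')$.
\end{definition}

\begin{remark}
This covers Definition 3.1 of \citet{martin2024}, under the stability condition stated after it and required by the lemma they quote. Independence of the noise is understood, as usual, to be mutual. The noise need not be identically distributed. Their assumptions that it is continuously distributed and independent across features are not needed here.
\end{remark}

Put $X=(\bm X_0,\dots,\bm X_{T-1})$, $\bm y=\vecc(\bm X_1^{(q)},\dots,\bm X_T^{(q)})$, $\bm u=\vecc(\bm\epsilon_1^{(q)},\dots,\bm\epsilon_T^{(q)})$ and $\bm\beta=\vecc(\Phi)$. For a pattern $a$, let $R(a)$ consist of the columns of $I_{N^2Q}$ indexed by the non-zero entries of $\vecc(a)$. Then $\bm\beta=R(A)\bm\gamma(A)$, where $\bm\gamma(A)=R(A)'\bm\beta$ lists the weights on the edges, and
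\begin{equation}\label{eq:regression}
\bm y=(X'\otimes I_N)R(A)\bm\gamma(A)+\bm u .
\end{equation}

\section{Estimation}\label{sec:est}

The clustering step supplies a pattern $\hat A$, which may omit edges of $A$ and include others. With $\hat R=R(\hat A)$, the NIRVAR estimator is
\begin{equation}\label{eq:gls}
\hat{\bm\gamma}(\hat A)=\{\hat R'(XX'\otimes\Sigma^{-1})\hat R\}^{-1}\hat R'(X\otimes\Sigma^{-1})\bm y,
\qquad \hat{\bm\beta}(\hat A)=\hat R\hat{\bm\gamma}(\hat A).
\end{equation}
It is compared with $C\bm\gamma(A)$, where the random matrix
\begin{equation}\label{eq:C}
C=C(\hat A)=\{\hat R'(XX'\otimes\Sigma^{-1})\hat R\}^{-1}\hat R'(XX'\otimes\Sigma^{-1})R(A)
\end{equation}
accounts for the omitted edges. If the matrix in braces is singular, we read its inverse as zero. This event will be seen to have probability tending to zero, so the convention is immaterial.

The analysis involves the sample covariance matrix, the score and the limiting covariance matrix of the score:
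\[
S_T=\frac{XX'}{T},\qquad \bm\xi_T=\frac{(X\otimes\Sigma^{-1})\bm u}{\sqrt T},\qquad G=\Gamma\otimes\Sigma^{-1}.
\]

\section{Asymptotic properties}\label{sec:asy}

Definition~\ref{def:model} is assumed throughout. The first proposition supplies the two limits that the original proof quotes.

\begin{proposition}\label{prop:moments}
We have $\E\|S_T-\Gamma\|_F^2=O(1/T)$ and $\bm\xi_T\xrightarrow{d}\mathcal N(0,G)$.
\end{proposition}

The main result, Proposition 5.2 of \citet{martin2024}, follows at once. As in that paper, where $\hat A$ appears in the limit law and is held constant in the proof, the restrictions are regarded as given.

\begin{proposition}\label{prop:main}
For every pattern $\hat A$, the estimator $\hat{\bm\gamma}(\hat A)$ is consistent for $C\bm\gamma(A)$, in the sense that their difference tends to zero in probability, and
\begin{equation}\label{eq:main}
\sqrt T\,\big\{\hat{\bm\gamma}(\hat A)-C\bm\gamma(A)\big\}\xrightarrow{d}
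\mathcal N\Big(0,\big\{R(\hat A)'(\Gamma\otimes\Sigma^{-1})R(\hat A)\big\}^{-1}\Big).
\end{equation}
\end{proposition}

The rest of this section records consequences, none of which is needed for Proposition~\ref{prop:main}. In practice the pattern is computed from the same data as the estimator. Because there are only finitely many patterns, consistency is unaffected by this. Normality holds under a condition on the selection rule.

\begin{proposition}\label{prop:random}
Let $\hat A_T$ be a random pattern that depends on the data in an arbitrary way. Then
\[
\|\hat{\bm\gamma}(\hat A_T)-C(\hat A_T)\bm\gamma(A)\|=O_p(T^{-1/2}).
\]
Suppose further that $\Prob(\hat A_T\ne A_T^*)\to0$ for some patterns $A_T^*$, constant or random, that are independent of the noise process. Then, for each pattern $a$ with $\liminf_T\Prob(\hat A_T=a)>0$, the limit \eqref{eq:main} with $\hat A=a$ holds conditionally on $\hat A_T=a$.
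\end{proposition}

The condition holds if the groups are found from an independent sample, or if the clustering settles on one partition, right or wrong, with probability tending to one. By Proposition~\ref{prop:moments}, the latter is true of any function of $S_T$ that is constant near $\Gamma$.

\begin{remark}\label{rem:selection}
Some condition is necessary, as is familiar from inference after model selection \citep{leeb2005}. Take $N=2$, $Q=1$, $\Phi=0$ and standard Gaussian noise. Let $\hat A_T$ be the matrix of ones if the unrestricted estimate of $\Phi_{12}$ is positive, and $I_2$ otherwise. By \eqref{eq:main}, the first case has probability tending to $1/2$. Conditionally on it, one coordinate of the estimation error is always positive, so the limit \eqref{eq:main} fails.
\end{remark}

The limiting bias and the efficiency of the estimator can be read off the matrix
\[
P_a=R(a)\{R(a)'GR(a)\}^{-1}R(a)'G,
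\]
which is the orthogonal projection onto $\colsp\{R(a)\}$ for the inner product defined by $G$.

\begin{proposition}\label{prop:bias}
For every pattern $\hat A$, $\plim\hat{\bm\beta}(\hat A)=P_{\hat A}\bm\beta$. This equals $\bm\beta$ if and only if $\hat A_{ij}=1$ whenever $\Phi_{ij}\neq0$. If $\colsp\{R(A)\}\subseteq\colsp\{R(\hat A)\}$, then
\[
\sqrt T\,\{\hat{\bm\beta}(a)-\bm\beta\}\xrightarrow{d}\mathcal N(0,P_aG^{-1})\quad\text{for } a\in\{A,\hat A\},
\qquad\text{and}\qquad P_{\hat A}G^{-1}-P_AG^{-1}\succeq0 .
\]
\end{proposition}

The last assertion is the efficiency comparison of \citet[Proposition 5.3]{martin2024}. The first two are the limiting form of their Proposition 5.1. We make no claim of unbiasedness for finite $T$, since least squares is in general biased even in a correctly specified scalar autoregression \citep{hurwicz1950}.

\section{Discussion}\label{sec:disc}

The martingale central limit theorem assumes only that the averaged conditional variances converge in probability, and much of its proof is spent coping with so weak a hypothesis. In a stable VAR, the natural way to verify that hypothesis proves more, namely geometric decay of covariances with the whole past. Using this decay directly removes the need for stopping times, truncation, blocking and iterated limits.

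Like the original result, ours concerns fixed $N$ and $Q$, and says nothing about whether the clustering step finds the true groups. In particular, we do not claim that Gaussian mixture clustering meets the condition of Proposition~\ref{prop:random} at every parameter value. The constants in the proof depend on the dimension and on the decay of $\Xi^k$. Tracking them, and combining the outcome with the recovery guarantees of \citet{martin2026}, would be a first step towards a limit theory for growing panels.

\vspace*{2em}
\begin{center}
{\LARGE\textbf{SUPPLEMENTARY MATERIAL}}
\end{center}

\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{S\arabic{section}}
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\theHequation}{S.\arabic{equation}}

\section{Theory}

\subsection{Proof of Proposition \ref{prop:moments}}\label{pf:moments}

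\begin{proof}
Let $\F_t=\sigma(\bm\epsilon_s:s\le t)$ and $V_t=\bm X_t\bm X_t'-\Gamma$, and fix $r\in(\rho(\Xi),1)$. The letter $c$ denotes a finite constant that may change from line to line but does not depend on $s$, $t$ or $T$. Since $\|\Xi^k\|_F\le cr^k$, Minkowski's inequality applied to $\bm X_t=\sum_{k\ge0}\Xi^k\bm\epsilon_{t-k}$ gives $\E\|\bm X_t\|^4\le c$, and hence $\E\|V_t\|_F^2\le c$.

\medskip
\noindent\emph{The covariance inequality.}
Since $\bm\epsilon_t$ is centred and independent of $\F_{t-1}$, Equation~\eqref{eq:var} gives
\begin{equation}\label{eq:lyapunov}
\E(\bm X_t\bm X_t'\mid\F_{t-1})=\Xi\bm X_{t-1}\bm X_{t-1}'\Xi'+\Sigma_\epsilon,
\qquad\text{and so}\qquad \Gamma=\Xi\Gamma\Xi'+\Sigma_\epsilon .
\end{equation}
Subtracting, $\E(V_t\mid\F_{t-1})=\Xi V_{t-1}\Xi'$. Let $s\le t$, and let $W$ be a square-integrable, $\F_s$-measurable complex random variable. Conditioning $t-s$ times and then using the Cauchy--Schwarz inequality, we obtain
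\begin{equation}\label{eq:cov}
\|\E(WV_t)\|_F=\|\Xi^{t-s}\,\E(WV_s)\,(\Xi^{t-s})'\|_F\le c\,r^{t-s}(\E|W|^2)^{1/2},
\end{equation}
where $c$ does not depend on $W$.

\medskip
\noindent\emph{The sample covariance matrix.}
Apply \eqref{eq:cov} with $W$ an entry of the earlier of $V_s$ and $V_t$:
\[
\E\|S_T-\Gamma\|_F^2=\frac1{T^2}\sum_{s,t=0}^{T-1}\sum_{j,k}\E\{(V_s)_{jk}(V_t)_{jk}\}
\le\frac{c}{T^2}\sum_{s,t=0}^{T-1}r^{|t-s|}\le\frac cT .
\]

\medskip
\noindent\emph{The score.}
Fix $B\in\mathbb R^{N\times NQ}$, on which $c$ may now depend. Put $H=B'\Sigma^{-1}B$ and $v=\tr(H\Gamma)=\vecc(B)'G\vecc(B)$. Then
\[
\vecc(B)'\bm\xi_T=\frac{D_1+\dots+D_T}{\sqrt T},\qquad\text{where } D_t=\bm X_{t-1}'B'\Sigma^{-1}\bm\epsilon_t^{(q)} .
\]
By the independence of $\bm\epsilon_t$ and $\F_{t-1}$,
\begin{equation}\label{eq:D}
\E(D_t\mid\F_{t-1})=0,\qquad \E(D_t^2\mid\F_{t-1})=v+\tr(HV_{t-1}),\qquad
\E|D_t|^3\le c\,\E\|\bm X_{t-1}\|^3\,\E\|\bm\epsilon_t\|^3\le c .
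\end{equation}
Let $Z_0=1$ and $Z_t=Z_{t-1}\exp(\ii D_t/\sqrt T)$ for $1\le t\le T$, so that $\E(Z_T)$ is the characteristic function of $\bm\xi_T$ at $\vecc(B)$. By \eqref{eq:taylor}, $\E|Z_s-Z_{s-1}|^2\le\E(D_s^2)/T=v/T$. As $\E(Z_0V_t)=0$, applying \eqref{eq:cov} with $W=Z_s-Z_{s-1}$ gives, for $0\le t\le T$,
\begin{equation}\label{eq:telescope}
\|\E(Z_tV_t)\|_F=\Big\|\sum_{s=1}^t\E\{(Z_s-Z_{s-1})V_t\}\Big\|_F
\le\frac{c}{\sqrt T}\sum_{s=1}^t r^{t-s}\le\frac{c}{\sqrt T}.
\end{equation}
Now expand $\exp(\ii D_t/\sqrt T)$ to second order by \eqref{eq:taylor} and condition on $\F_{t-1}$. Since $|Z_{t-1}|=1$, \eqref{eq:D} yields
\[
\Big|\E (Z_t)-\Big(1-\frac v{2T}\Big)\E (Z_{t-1})\Big|
\le\frac{|\tr\{H\,\E(Z_{t-1}V_{t-1})\}|}{2T}+\frac{\E|D_t|^3}{6T^{3/2}}\le\frac{c}{T^{3/2}},
\]
where the last step uses \eqref{eq:telescope}. For $T\ge v$ the factor $1-v/(2T)$ lies in $[0,1]$, so iterating over $t=1,\dots,T$ gives
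\[
\Big|\E (Z_T)-\Big(1-\frac v{2T}\Big)^T\Big|\le\frac c{\sqrt T}.
\]
Thus $\E (Z_T)\to\exp\{-\vecc(B)'G\vecc(B)/2\}$ for every $B$, and $\bm\xi_T\xrightarrow{d}\mathcal N(0,G)$ by L\'evy's continuity theorem.
\end{proof}

\subsection{Proof of Proposition \ref{prop:main}}\label{pf:main}

\begin{proof}
Let $J_T=\hat R'(S_T\otimes\Sigma^{-1})\hat R$ and $J=\hat R'G\hat R$. Inserting \eqref{eq:regression} into \eqref{eq:gls} and using \eqref{eq:C},
\[
\sqrt T\,\{\hat{\bm\gamma}(\hat A)-C\bm\gamma(A)\}=J_T^{-1}\hat R'\bm\xi_T .
\]
By \eqref{eq:lyapunov}, $\Gamma\succ0$; as $\hat R$ has full column rank, $J\succ0$. Proposition~\ref{prop:moments} gives $\plim J_T=J$, so $J_T$ is invertible with probability tending to one and $\plim J_T^{-1}=J^{-1}$. It also gives $\hat R'\bm\xi_T\xrightarrow{d}\mathcal N(0,J)$. By Slutsky's theorem the limit law is $\mathcal N(0,J^{-1})$, which is \eqref{eq:main}. Consistency follows on dividing by $\sqrt T$.
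\end{proof}

\subsection{Proof of Proposition \ref{prop:random}}

\begin{proof}
Write $\Delta_T(a)=\sqrt T\{\hat{\bm\gamma}(a)-C(a)\bm\gamma(A)\}$. There are finitely many patterns, so $\|\Delta_T(\hat A_T)\|\le\max_a\|\Delta_T(a)\|=O_p(1)$ by Proposition~\ref{prop:main}. For the second claim, let $f$ be bounded and continuous. The events $\{\hat A_T=a\}$ and $\{A_T^*=a\}$ differ by an event of vanishing probability, and the latter is independent of $\Delta_T(a)$. Hence
\[
\E\big[f\{\Delta_T(a)\}\,\bm 1\{\hat A_T=a\}\big]=\E\big[f\{\Delta_T(a)\}\big]\,\Prob(\hat A_T=a)+o(1).
\]
Divide by $\Prob(\hat A_T=a)$ and apply Proposition~\ref{prop:main}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:bias}}

\begin{proof}
By \eqref{eq:C}, $\hat RC\bm\gamma(A)=\hat RJ_T^{-1}\hat R'(S_T\otimes\Sigma^{-1})\bm\beta$. This tends to $P_{\hat A}\bm\beta$ in probability, and by Proposition~\ref{prop:main} so does $\hat{\bm\beta}(\hat A)$. The projection $P_{\hat A}$ fixes $\bm\beta$ exactly when $\bm\beta\in\colsp(\hat R)$, which is the stated condition on $\hat A$.

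If $\bm\beta\in\colsp(\hat R)$, the same formula shows that $\hat RC\bm\gamma(A)=\bm\beta$ whenever $J_T$ is invertible. Multiplying \eqref{eq:main} by $\hat R$ then gives a normal limit with covariance matrix $\hat RJ^{-1}\hat R'=P_{\hat A}G^{-1}$, and the same argument applies to $A$. Finally, $G^{1/2}(P_aG^{-1})G^{1/2}$ is the Euclidean orthogonal projection onto $G^{1/2}\colsp\{R(a)\}$. The subspace for $A$ is contained in that for $\hat A$, so the difference of the two projections is positive semi-definite.
\end{proof}

\end{document}
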